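# Beyond Katyusha X: The Optimal Complexity of Sum-of-Nonconvex Optimization at Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex average of $n$ smooth, possibly non-convex functions, and determine its first-order complexity up to a constant factor for every mini-batch size.

We give a method that improves Allen-Zhu's Katyusha X by extending its linear parallel speed-up from batch size $n^{1/2}$ to $n^{3/4}$. With the same total work, it needs up to $n^{1/4}$ times fewer parallel iterations. We also prove a matching lower bound for all randomized algorithms, using quadratic components that are *individually* smooth. At batch size one, this answers the open question of whether the factor $n^{3/4}$ in Katyusha X is necessary.

## 1 Introduction

A convex objective often comes as an average of pieces that are not convex. Following Shalev-Shwartz [17], we consider the *sum-of-nonconvex* problem

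$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1.1}$$

in which every $f_i$ is $L$-smooth and only $f$ is assumed convex. If $f$ is $\sigma$-strongly convex, we write $\kappa=L/\sigma$.

Suppose $b$ component gradients can be evaluated at the same time. How many parallel iterations $T_{\sf iter}$ does it take to find an $\varepsilon$-minimizer? This paper answers the question for every $b\in[n]$. In the introduction we normalize the initial error to one, or the initial distance when $\sigma=0$.

### 1.1 Motivating Examples

Shift-and-invert methods for PCA solve linear systems whose matrix is a positive definite average of indefinite terms $\mu I-a_ia_i^\top$ [8]. Cubic-regularized Newton methods for non-convex finite sums solve shifted Hessian systems of the same kind [1]. Both kinds of system can be badly conditioned, and their component gradients are easy to compute in parallel. So both the total work and the number of sequential steps matter.

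### 1.2 Known Approaches

**Upper Bounds.** To our knowledge, the best accelerated stochastic guarantee for (1.1) is still that of `KatyushaX` [3, Corollaries 4.4 and 4.7]. Dividing its gradient count by $b$ gives

$$T_{\sf iter}=O\Big(\Big(\frac nb+\Big(\frac{n^{3/4}}b+\sqrt{\frac nb}\Big)\sqrt\kappa\Big)\log\frac1\varepsilon\Big)\quad\text{or}\quad T_{\sf iter}=O\Big(\frac nb+\Big(\frac{n^{3/4}}b+\sqrt{\frac nb}\Big)\sqrt{\frac L\varepsilon}\Big)$$

for $\sigma>0$ and $\sigma=0$ respectively. The speed-up stops being linear at $b=\sqrt n$. For $b=1$ and $3\le\kappa\le\sqrt n$, Peng, Tang and Jia [16] saved a factor $1+\log(\sqrt n/\kappa)$ and proved their rate optimal.

**Lower Bounds.** Zhou and Gu [24] and Han, Xie and Zhang [9] showed that linear-span methods need the factor $n^{3/4}$ when the components are only *smooth on average*. Their hard components have smoothness of order $\sqrt nL$. After rescaling to fit (1.1), these instances give $\sqrt{n\kappa}$, as convex components already do [21]. A gap of $n^{1/4}$ therefore remained for ill-conditioned problems, and Zhou [25, Section 2.3] recently listed the optimality of `KatyushaX` under individual smoothness as open.

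### 1.3 Our Main Result

`KatyushaX` applies momentum between epochs of SVRG. Our method, `DoubleX`, also applies it inside each epoch, where a quadratic penalty keeps the iterates near the epoch's starting point.

**Theorem 1** (informal). *If $\kappa\ge\sqrt n$, then restarted `DoubleX` reaches expected error $\varepsilon$ in*
$$T_{\sf iter}=O\Big(\Big(\frac{n^{3/4}}b+1\Big)\sqrt\kappa\,\log\frac1\varepsilon\Big)\text{ parallel iterations.}$$

**Theorem 2** (informal). *If $f$ is convex, then `DoubleX` reaches expected error $\varepsilon$ in*
$$T_{\sf iter}=O\Big(\frac nb+\Big(\frac{n^{3/4}}b+1\Big)\sqrt{\frac L\varepsilon}\Big)\text{ parallel iterations.}$$

**Theorem 3** (informal). *For every $b\in[n]$, both bounds are optimal up to a constant factor among all randomized algorithms with dimension-independent guarantees. This holds even if each $f_i$ is an $L$-smooth quadratic.*

The table lists $T_{\sf iter}$ in units of $\sqrt\kappa\log\frac1\varepsilon$, for $\kappa\ge\sqrt n$.

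| | general $b$ | $b=1$ | $b=n^{3/4}$ |
|---|---|---|---|
| Nesterov's method [15] | $n/b$ | $n$ | $n^{1/4}$ |
| `KatyushaX` [3] | $n^{3/4}/b+\sqrt{n/b}$ | $n^{3/4}$ | $n^{1/8}$ |
| **this paper, upper and lower bound** | $n^{3/4}/b+1$ | $n^{3/4}$ | $1$ |

At $b=n^{3/4}$, `DoubleX` does the work of serial `KatyushaX` in as few iterations as Nesterov's method with $n$ processors. For $b\le\sqrt n$ the table shows no gain over `KatyushaX`, and by Theorem 3 none is possible.

### 1.4 Our Side Results

**(1) Finer Parameters.** Our formal theorems cover all $\kappa\ge2$ and the upper and lower smoothness parameters $\ell_1\le\ell_2$ of [3]. They are tight in all parameters simultaneously. In particular, they show when the dependence on $(\ell_1\ell_2)^{1/4}$ is necessary.

**(2) Composite Objectives and Other Estimators.** The upper bounds allow a convex proximal term. They use the components only through a variance bound, so they also apply under average smoothness or non-uniform sampling.

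**(3) Polynomial Dimension.** The instance behind Theorem 3 has exponentially large dimension. A second, independent argument gives $\Omega(n^{3/4}\sqrt\kappa)$ gradient computations in dimension $O(\kappa^5)$, at accuracy $\varepsilon\le\kappa^{-2}$. Hence the factor $n^{3/4}$ is needed even if polylogarithmic dependence on $d$ is allowed.

### 1.5 Other Related Works

**Nested Momentum.** When the components are convex, optimal mini-batch rates are known up to logarithmic factors [2, 14]. Murata and Suzuki [14] obtain them by accelerating both the inner and the outer loop. These analyses bound the variance by function values, which requires convex $f_i$. Our inner loop is a version of Lan's accelerated stochastic method [12] with the SVRG estimator [11]. The idea of returning two points from it comes from gradient sliding [13], and the outer loop is linear coupling [4]. Logarithmic savings for well-conditioned finite sums go back to Hannah et al. [10].

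**Lower Bound Techniques.** Our hard instance spreads Nesterov's tridiagonal quadratic [15] over an $n$-ary tree. Its shift matrices are truncations of the creation operators of free probability [20]. To pass from span methods to arbitrary algorithms, we expose a random rotation gradually, as in the block Krylov reductions of [5, 23, 25]. Bounds of the types $\Omega(n)$ queries and $\Omega(\sqrt{L/\varepsilon})$ rounds are known [21, 22]; we include short proofs for our class. The polynomial-dimension result extends the spiked Wigner approach of Simchowitz, El Alaoui and Recht [18, 19] from one matrix to $n$.

### 1.6 Roadmap

Section 2 fixes the model. Section 3 analyzes one epoch, and Section 4 adds the outer momentum. Section 5 proves the lower bound, with one lemma deferred to Appendix A. Appendix B treats polynomial dimension.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. A differentiable function $g$ is *$(\ell_1,\ell_2)$-smooth* if, for all $x,y$,
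$$-\tfrac{\ell_2}2\|y-x\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\tfrac{\ell_1}2\|y-x\|^2 .$$

### 2.1 Problem Formulation

We work in the setting of [3]. The objective is $F=\psi+f$ with $f=\frac1n\sum_if_i$, where

1. $\psi$ is proper, closed and convex, and its proximal map is available;
2. each $f_i$ is $(\ell_1,\ell_2)$-smooth with $\ell_1\le\ell_2$;
3. $f$ is convex and $L$-smooth, where $0<L\le\ell_1$ without loss of generality.

Let $x^*$ minimize $F$ and let $x_0$ be the starting point. In the *strongly convex case*, $F$ is $\sigma$-strongly convex and $F(x_0)-F(x^*)\le\Delta$. In the *convex case*, $\|x_0-x^*\|\le R$.

In each iteration, a *$b$-parallel algorithm* submits $b$ pairs $(i,x)$ and receives $f_i(x)$ and $\nabla f_i(x)$ for each. Its queries and output may be any measurable functions of earlier replies and private randomness.

### 2.2 The Gradient Estimator

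Given a snapshot $\widetilde x$ and a multiset $S$ of $b$ independent uniform indices, let
$$\widetilde\nabla(x)=\nabla f(\widetilde x)+\frac1b\sum_{i\in S}\big(\nabla f_i(x)-\nabla f_i(\widetilde x)\big).$$
Computing $\nabla f(\widetilde x)$ takes $\lceil n/b\rceil$ iterations, after which each estimate takes two. By [3, Lemma 3.4], with $\delta=\sqrt{\ell_1\ell_2}$,
$$\mathbb E[\widetilde\nabla(x)]=\nabla f(x),\qquad\mathbb E\|\widetilde\nabla(x)-\nabla f(x)\|^2\le\frac{\delta^2}b\|x-\widetilde x\|^2.\tag{2.1}$$

Put $\Lambda=\min\{L,\delta/\sqrt n\}$. We will show that the complexities of the two cases are
$$\mathcal T_{\sf sc}=\frac nb\bigg(1+\frac{\log(\Delta/\varepsilon)}{\log(1+\sqrt{\sigma/\Lambda})}\bigg)+\sqrt{\frac L\sigma}\log\frac\Delta\varepsilon,\qquad\mathcal T_{\sf c}=\frac nb\bigg(1+R\sqrt{\frac\Lambda\varepsilon}\bigg)+R\sqrt{\frac L\varepsilon}.$$

## 3 Analysis of an Accelerated Epoch

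---
**Algorithm 1** $\mathtt{Epoch}(w,\widetilde x,\lambda,m)$

**Input:** starting point $w$, snapshot $\widetilde x$ with $\nabla f(\widetilde x)$, penalty $\lambda>0$, length $m$.

1. Set $y_0=z_0=w$. Write $A_t=t(t+1)/2$ and $\gamma_t=\lambda(A_m+A_t)$.
2. For $t=1,\dots,m$:
   - $x_t=(A_{t-1}y_{t-1}+tz_{t-1})/A_t$;
   - $g_t=\widetilde\nabla(x_t)$, using fresh indices;
   - $z_t=\arg\min_z\big\{\frac{\gamma_{t-1}}2\|z-z_{t-1}\|^2+t\big(\langle g_t,z\rangle+\psi(z)+\frac\lambda2\|z-w\|^2\big)\big\}$;
   - $y_t=(A_{t-1}y_{t-1}+tz_t)/A_t$.
3. Return $(y^+,z^+)=(y_m,z_m)$.
---

**Theorem 3.1.** *If $m\ge\max\big\{\sqrt{8L/\lambda},\ 48\delta^2/(b\lambda^2)\big\}$, then every fixed $u\in\operatorname{dom}\psi$ satisfies*
$$\mathbb E[F(y^+)]-F(u)\le\lambda\|u-w\|^2-\lambda\,\mathbb E\|u-z^+\|^2+\frac{4\delta^2}{\lambda bm}\|w-\widetilde x\|^2.$$

**Interpretation.** When $\widetilde x=w$, this is the inequality satisfied by an exact proximal step of length $1/(2\lambda)$, with two points in place of one. The permitted length has order $\min\{m^2/L,\sqrt{bm}/\delta\}$. For the SVRG epoch of [3] it has order $\min\{m/L,\sqrt{bm}/\delta\}$. Our speed-up comes from the change from $m$ to $m^2$.

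### 3.1 Proof Details

Let $\xi_t=g_t-\nabla f(x_t)$ and $Z=\sum_{t=1}^mt\|z_t-w\|^2$. The first lemma shows that the penalty contributes a negative multiple of $Z$.

**Lemma 3.2.** *If $m\ge\sqrt{8L/\lambda}$, then*
$$A_m\,\mathbb E[F(y_m)-F(u)]\le\mathbb E\Big[\lambda A_m\big(\|u-w\|^2-\|u-z_m\|^2\big)-\frac\lambda2Z+\frac1{\gamma_0}\sum_{t=1}^mt^2\|\xi_t\|^2\Big].$$

*Proof.* We have
$$\begin{aligned}A_tf(y_t)&\overset{①}\le A_t\big(f(x_t)+\langle\nabla f(x_t),y_t-x_t\rangle\big)+L\|z_t-z_{t-1}\|^2\\&\overset{②}\le A_{t-1}f(y_{t-1})+tf(u)+t\langle\nabla f(x_t),z_t-u\rangle+L\|z_t-z_{t-1}\|^2.\end{aligned}$$
Here ① uses smoothness, $y_t-x_t=\frac t{A_t}(z_t-z_{t-1})$ and $t^2\le2A_t$. For ②, substitute $A_ty_t=A_{t-1}y_{t-1}+tz_t$ and apply convexity at $y_{t-1}$ and at $u$.

The function minimized by $z_t$ is $\gamma_t$-strongly convex, so
$$\begin{aligned}t\big(\langle g_t,z_t-u\rangle+\psi(z_t)-\psi(u)\big)\le{}&\tfrac{t\lambda}2\big(\|u-w\|^2-\|z_t-w\|^2\big)-\tfrac{\gamma_{t-1}}2\|z_t-z_{t-1}\|^2\\&+\tfrac{\gamma_{t-1}}2\|u-z_{t-1}\|^2-\tfrac{\gamma_t}2\|u-z_t\|^2.\end{aligned}$$
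Young's inequality gives
$$-t\langle\xi_t,z_t-u\rangle\le t\langle\xi_t,u-z_{t-1}\rangle+\tfrac{t^2}{\gamma_0}\|\xi_t\|^2+\tfrac{\gamma_0}4\|z_t-z_{t-1}\|^2.$$

Add the three inequalities. Since $\gamma_{t-1}\ge\gamma_0\ge\lambda m^2/2\ge4L$, the coefficient of $\|z_t-z_{t-1}\|^2$ is at most zero. The term $\langle\xi_t,u-z_{t-1}\rangle$ has mean zero. Now sum over $t$, using $z_0=w$ and $\gamma_m=2\gamma_0=2\lambda A_m$. Finally, $A_my_m=\sum_ttz_t$ implies $A_m\psi(y_m)\le\sum_tt\psi(z_t)$. ∎

The second lemma charges the variance to the same quantity $Z$.

**Lemma 3.3.** $\displaystyle\frac1{\gamma_0}\sum_{t=1}^mt^2\,\mathbb E\|\xi_t\|^2\le\frac{24\delta^2}{\lambda bm}\mathbb E[Z]+A_m\frac{4\delta^2}{\lambda bm}\|w-\widetilde x\|^2.$

*Proof.* Since $A_tx_t=\sum_{s<t}sz_s+tz_{t-1}$, convexity gives
$$A_t\|x_t-w\|^2\le\sum_{s<t}s\|z_s-w\|^2+t\|z_{t-1}-w\|^2\le3Z.$$
The last step uses $z_0=w$ for $t=1$, and $t\le2(t-1)$ otherwise. Hence $t^2\|x_t-w\|^2\le6Z$. By (2.1) and $\sum_tt^2\le mA_m$,
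$$\sum_tt^2\,\mathbb E\|\xi_t\|^2\le\frac{2\delta^2}b\big(6m\,\mathbb E[Z]+mA_m\|w-\widetilde x\|^2\big).$$
Divide by $\gamma_0=\lambda A_m$ and use $m/A_m\le2/m$. ∎

Theorem 3.1 follows from the two lemmas, because its second condition on $m$ says that $24\delta^2/(\lambda bm)\le\lambda/2$.

**Corollary 3.4.** *Let $\lambda\ge8\Lambda$. Put $m_\lambda=1$ if $\lambda\ge8L$, and $m_\lambda=\lceil\max\{\sqrt{8L/\lambda},n/b\}\rceil$ otherwise. Then $\mathtt{Epoch}(w,w,\lambda,m_\lambda)$ takes $O(n/b+\sqrt{L/\lambda})$ iterations, including the full gradient, and*
$$\mathbb E[F(y^+)]-F(u)\le\lambda\|u-w\|^2-\lambda\,\mathbb E\|u-z^+\|^2.$$

*Proof.* If $\lambda\ge8L$, apply Lemma 3.2, noting that $\xi_1=0$ because $x_1=w=\widetilde x$. Otherwise $\Lambda<L$, so $\delta^2=n\Lambda^2\le n\lambda^2/64$ and Theorem 3.1 applies. ∎

## 4 Acceleration

The outer loop uses the first output of an epoch as its next iterate, and the second to update the momentum.

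---
**Algorithm 2** $\mathtt{DoubleX}(x_0,\lambda,K)$

1. Set $y_0=z_0=x_0$.
2. For $k=0,\dots,K-1$, with $\tau_k=2/(k+2)$:
   - $x_{k+1}=\tau_kz_k+(1-\tau_k)y_k$;
   - $(y_{k+1},v_{k+1})=\mathtt{Epoch}(x_{k+1},x_{k+1},\lambda,m_\lambda)$;
   - $z_{k+1}=z_k+(v_{k+1}-x_{k+1})/\tau_k$.
3. Return $y_K$.
---

### 4.1 The Core Lemma

**Lemma 4.1.** *For $\lambda\ge8\Lambda$ and $K\ge1$, `DoubleX` takes $O\big(K(n/b+\sqrt{L/\lambda})\big)$ iterations, and*
$$\mathbb E[F(y_K)]-F(x^*)\le\frac{4\lambda\|x_0-x^*\|^2}{(K+1)^2}.$$

*Proof.* Condition on the first $k$ epochs and apply Corollary 3.4 with $u=\tau_kx^*+(1-\tau_k)y_k$. Then $u-x_{k+1}=\tau_k(x^*-z_k)$ and $u-v_{k+1}=\tau_k(x^*-z_{k+1})$. Writing $D_k=\mathbb E[F(y_k)]-F(x^*)$, convexity of $F$ gives
$$\frac{D_{k+1}}{\tau_k^2}\le\frac{1-\tau_k}{\tau_k^2}D_k+\lambda\,\mathbb E\big[\|x^*-z_k\|^2-\|x^*-z_{k+1}\|^2\big].$$
For $k=0$ the term containing $D_0$ is absent. For $k\ge1$ we have $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$, so the inequalities telescope. ∎

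### 4.2 Strongly Convex Theorem

**Theorem 4.2.** *In the strongly convex case with $\sigma\le L$ and $\varepsilon\le\Delta/2$, one can find $x$ with $\mathbb E[F(x)]-F(x^*)\le\varepsilon$ in $O(\mathcal T_{\sf sc})$ parallel iterations.*

*Proof.* We use throughout that $\|x-x^*\|^2\le\frac2\sigma(F(x)-F(x^*))$.

*Case $\sigma\le24\Lambda$.* Take $\lambda=24\Lambda$ and $K=\lceil4\sqrt{\lambda/\sigma}\rceil$. By Lemma 4.1, one run of `DoubleX` halves the expected error in $O(\frac nb\sqrt{\Lambda/\sigma}+\sqrt{L/\sigma})$ iterations. Run it $\lceil\log_2(\Delta/\varepsilon)\rceil$ times, each time from the previous output. The total is $O(\mathcal T_{\sf sc})$ because $\log(1+s)\le s$.

*Case $\sigma>24\Lambda$.* Here several epochs share one snapshot. Set
$$r=\min\Big\{\frac\sigma\Lambda,\frac{24\Delta}\varepsilon\Big\}\ge24,\qquad\lambda=\frac\sigma8,\qquad m=\Big\lceil\max\Big\{8\sqrt{\frac L\sigma},\frac{128n}{br}\Big\}\Big\rceil.$$
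Since $\Lambda<L$, we have $\delta^2=n\Lambda^2\le n\sigma^2/r^2$. Thus $48\delta^2/(b\lambda^2)\le3072n/(br^2)\le m$, and Theorem 3.1 applies.

A *phase* starts from a point $w_0$ and computes $\nabla f(w_0)$. For $j=1,\dots,\lceil\log_2r\rceil$, it lets $w_j$ be the first output of $\mathtt{Epoch}(w_{j-1},w_0,\lambda,m)$. With $D_j=\mathbb E[F(w_j)]-F(x^*)$, Theorem 3.1 at $u=x^*$ gives
$$D_j\le\frac14D_{j-1}+\frac{128\delta^2}{\sigma^2bm}(D_{j-1}+D_0)\le\frac12D_{j-1}+\frac{D_0}r.$$
So the phase ends with expected error at most $3D_0/r\le D_0/\sqrt r$. It takes $O(n/b+\sqrt{L/\sigma}\log r)$ iterations.

Run $\lceil2\log(\Delta/\varepsilon)/\log r\rceil$ phases. Since $\log r=O(\log(\Delta/\varepsilon))$, they take
$$O\Big(\frac nb\Big(1+\frac{\log(\Delta/\varepsilon)}{\log r}\Big)+\sqrt{\frac L\sigma}\log\frac\Delta\varepsilon\Big)$$
iterations. Either $r=24\Delta/\varepsilon$ or $r=\sigma/\Lambda\ge1+\sqrt{\sigma/\Lambda}$, and in both cases this is $O(\mathcal T_{\sf sc})$. ∎

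If $\ell_1=\ell_2=L$ and $\kappa\ge\sqrt n$, then $\Lambda=L/\sqrt n\ge\sigma$, and we obtain Theorem 1.

### 4.3 Convex Theorem

**Theorem 4.3.** *In the convex case, `DoubleX` with $\lambda=\max\{8\Lambda,\varepsilon/R^2\}$ and $K=\lceil2R\sqrt{\lambda/\varepsilon}\rceil$ reaches expected error $\varepsilon$ in $O(\mathcal T_{\sf c})$ parallel iterations.*

*Proof.* Both claims follow from Lemma 4.1, since $K\le3R\sqrt{\lambda/\varepsilon}=O(1+R\sqrt{\Lambda/\varepsilon})$. ∎

Taking $\ell_1=\ell_2=L$ gives Theorem 2.

## 5 A Matching Lower Bound

**Theorem 5.1.** *Let $n\ge1$, $b\in[n]$ and $0<L\le\ell_1\le\ell_2$. Consider instances with $\psi=0$, $x_0=0$ and quadratic components. Suppose a randomized $b$-parallel algorithm runs for $T_{\sf iter}$ iterations and has error at most $\varepsilon$ with probability at least $2/3$ on every such instance, in every dimension.*

*(a) In the strongly convex case with $\sigma\le L/2$ and $\varepsilon\le\Delta/256$, we have $T_{\sf iter}=\Omega(\mathcal T_{\sf sc})$.*

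*(b) In the convex case with $\varepsilon<LR^2/2$, we have $T_{\sf iter}=\Omega(\mathcal T_{\sf c})$.*

By Markov's inequality, Theorems 4.2 and 4.3 at accuracy $\varepsilon/3$ meet this success criterion. So the bounds match.

**Intuition.** Index the coordinates by words over $[n]$, and let component $i$ couple each word $w$ to the word $wi$. These edges form disjoint paths, so an $L$-smooth component can give them weight of order $L$. The average then couples consecutive levels of the tree with strength of order $L/\sqrt n$. A span method reaches a word only if it is a subsequence of the queried indices. Reaching half the words of length $k$ therefore takes $\Omega(nk)$ queries.

### 5.1 The Average Function

Fix an alphabet size $a\ge1$, an integer $k\ge1$, and $\sigma,\theta,\Delta>0$. Let $\rho\in(0,1)$ solve $\theta(1-\rho)^2=\sigma\rho$. Then $\rho^{-1/2}-\rho^{1/2}=\sqrt{\sigma/\theta}$, so
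$$\rho^{2k}\ge\big(1+\sqrt{\sigma/\theta}\big)^{-4k}.\tag{5.1}$$

Choose $D\ge k$ with $\rho^{2(D-k+1)}\le1/2$. Let $\mathbb R^N$ have an orthonormal basis $\{e_w\}$ indexed by the words over $[a]$ of length at most $D$. Let $P_0$ and $P_D$ project onto the words of length $0$ and $D$. Define $E_ie_w=e_{wi}$ if $|w|<D$, and $E_ie_w=0$ otherwise. With $J=a^{-1/2}\sum_iE_i$, we have
$$\|E_i\|\le1,\qquad\sum_iE_iE_i^\top=I-P_0,\qquad J^\top J=I-P_D,\qquad P_0J=0.\tag{5.2}$$
Let $s>0$ satisfy $\Delta=\frac{\sigma s^2}{2(1-\rho)}$, and set
$$H=\sigma I+\theta\big(2I-J-J^\top-P_0-\rho P_D\big),\qquad c=\frac{\sigma s}{1-\rho}e_\emptyset,\qquad h(x)=\frac12x^\top Hx-\langle c,x\rangle.$$
Call a set of words *$k$-sparse* if, for each $j\ge k$, it contains at most half of the $a^j$ words of length $j$.

**Lemma 5.2.** *We have $\sigma I\preceq H\preceq(\sigma+4\theta)I$ and $h(0)-\min h=\Delta$. If $x$ has $k$-sparse support, then $h(x)-\min h\ge\rho^{2k}\Delta/8$.*

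*Proof.* By (5.2),
$$2x^\top Jx=2\langle(I-P_0)x,Jx\rangle\le\|(I-P_0)x\|^2+\|(I-P_D)x\|^2,$$
so $H\succeq\sigma I$. The upper bound follows from $\|J\|\le1$.

Let $\phi_j=a^{-j/2}\sum_{|w|=j}e_w$, with $\phi_{-1}=\phi_{D+1}=0$. Then $J\phi_j=\phi_{j+1}$ and $J^\top\phi_j=\phi_{j-1}$ for $0\le j\le D$. Put $x^*=s\sum_{j=0}^D\rho^j\phi_j$. The coefficient of $\phi_j$ in $Hx^*$ is

- $s\rho^{j-1}\big(\sigma\rho-\theta(1-\rho)^2\big)=0$ for $1\le j\le D$;
- $s\big(\sigma+\theta(1-\rho)\big)=\sigma s/(1-\rho)$ for $j=0$.

Thus $Hx^*=c$ and $h(0)-h(x^*)=\frac12\langle c,x^*\rangle=\Delta$.

The vector $x^*$ is constant on each level. If $x$ has $k$-sparse support, it follows that
$$h(x)-h(x^*)\ge\frac\sigma2\|x-x^*\|^2\ge\frac{\sigma s^2}4\sum_{j=k}^D\rho^{2j}\ge\frac{\sigma s^2\rho^{2k}}{8(1-\rho^2)}\ge\frac{\rho^{2k}\Delta}8.\qquad∎$$

### 5.2 The Components

Given symmetric matrices $H_1,\dots,H_n$ and index sets $I_1,I_2,\ldots\subseteq[n]$ of size at most $b$, define the *reachable spaces*
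$$\mathcal K_0=\operatorname{span}\{c\},\qquad\mathcal K_t=\mathcal K_{t-1}+\sum_{i\in I_t}H_i\mathcal K_{t-1}.$$

**Lemma 5.3.** *Let $a=n$, $\theta=\Lambda/8$ and $\sigma\le L/2$. Then $H$ is the average of symmetric matrices $H_1,\dots,H_n$ with $-\ell_2I\preceq H_i\preceq\ell_1I$ and the following property. If $k\ge6bt/n$, then for any choice of index sets, every vector in $\mathcal K_t$ has $k$-sparse support.*

*Proof.* Let $p=\ell_1/8$ and $q=n\theta^2/p$. The bound $\Lambda^2\le\ell_1\ell_2/n$ gives $q\le\ell_2/8$. The bound $\Lambda\le\ell_1$ gives $\theta\le\ell_1/8$ and $q/n\le\ell_1/8$. Define
$$C_i=(\sqrt p\,I+\sqrt q\,E_i)(\sqrt p\,I+\sqrt q\,E_i)^\top,\qquad\Gamma=H+\frac1n\sum_iC_i,\qquad H_i=\Gamma-C_i.$$
The $H_i$ average to $H$, and $\Gamma\succeq0$. By (5.2),
$$\frac1n\sum_iC_i=pI+\frac qn(I-P_0)+\theta(J+J^\top).$$
The off-diagonal terms of $\Gamma$ therefore cancel:
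$$\Gamma=\big(\sigma+2\theta+p+\tfrac qn\big)I-\big(\theta+\tfrac qn\big)P_0-\theta\rho P_D\preceq\ell_1I.$$
Also $0\preceq C_i\preceq(\sqrt p+\sqrt q)^2I\preceq\ell_2I$. This proves the spectral bounds.

The off-diagonal part of $H_i$ is $-\sqrt{pq}(E_i+E_i^\top)$. So multiplication by $H_i$ can only keep a word, append $i$ to it, or delete its last letter. List the indices of $I_1,\dots,I_t$ in this order, as a string of length at most $T=bt$. By induction, every vector in $\mathcal K_t$ is supported on subsequences of this string. For $j\ge k$, the number of subsequences of length $j$ is at most
$$\binom Tj\le\Big(\frac{\mathrm eT}j\Big)^j\le\Big(\frac{\mathrm en}6\Big)^j\le\frac{n^j}2.\qquad∎$$

The next lemma, proved in Appendix A, shows that queries outside the reachable spaces do not help.

**Lemma 5.4.** *Let $H_1,\dots,H_n$ be symmetric with average $H\succ0$, and let $h(x)=\frac12x^\top Hx-\langle c,x\rangle$. Suppose $h-\min h\ge\eta$ on $\mathcal K_t$ for every choice of index sets. Then for every randomized $b$-parallel algorithm with $t$ iterations, there are an integer $M$ and an orthogonal matrix $U$ such that, on the components*
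$$f_i(x)=\tfrac12x^\top U(H_i\otimes I_M)U^\top x-\langle U(c\otimes e_1),x\rangle,$$
*the algorithm has error at least $\eta/2$ with probability at least $1/2$.*

This transformation preserves the eigenvalues of the components and of their average, the initial error, and the norm of the minimizer.

### 5.3 Proof of Theorem 5.1

Write $T=bT_{\sf iter}$.

**Step 1: $T>n/4$.** In case (a), put $R=\sqrt{2\Delta/L}$ for this step. Choose $j\in[n]$ and $\omega\in\{\pm1\}$ uniformly and independently. On $\mathbb R$, let
$$f_i(x)=\tfrac L2x^2-\mathbf 1[i=j]\,\omega nLRx.$$
The minimizer is $\omega R$ and the initial error is $LR^2/2$.

Suppose $T\le n/4$. Fix the algorithm's randomness, and let $\hat x$ be its output when all replies come from $\frac L2x^2$. With probability at least $\frac34\cdot\frac12$, that run never queries $j$ and has $\omega\hat x\le0$. The true run is then identical and has error at least $LR^2/2>\varepsilon$. This is a contradiction, as $3/8>1/3$.

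**Step 2: two instances.** For $\sigma\le L/2$, consider the following choices.

- *Tree:* $a=n$, $\theta=\Lambda/8$ and $k=\lceil6T/n\rceil$, with the components of Lemma 5.3. By Step 1, $k\le10T/n$.
- *Path:* $a=1$, $\theta=L/8$ and $k=T_{\sf iter}+1\le2T_{\sf iter}$, with $H_i=H$ for all $i\in[n]$. Here $\mathcal K_t$ involves only words of length at most $t$.

In both cases $H\preceq LI$, the components are $(\ell_1,\ell_2)$-smooth, and all vectors in $\mathcal K_{T_{\sf iter}}$ have $k$-sparse support. Lemmas 5.2 and 5.4 and inequality (5.1) force
$$\varepsilon\ge\frac\Delta{16}\big(1+\sqrt{\sigma/\theta}\big)^{-4k}.\tag{5.3}$$

**Step 3: part (a).** Since $\varepsilon\le\Delta/256$, inequality (5.3) gives
$$k\ge\frac{\log(\Delta/\varepsilon)}{8\log(1+\sqrt{\sigma/\theta})}.$$
For the tree, use $\log(1+\sqrt8\,x)\le3\log(1+x)$. For the path, use $\log(1+x)\le x$. We obtain, respectively,
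$$T=\Omega\Big(\frac{n\log(\Delta/\varepsilon)}{\log(1+\sqrt{\sigma/\Lambda})}\Big),\qquad T_{\sf iter}=\Omega\Big(\sqrt{\frac L\sigma}\log\frac\Delta\varepsilon\Big).$$
Together with Step 1, these give the three terms of $\mathcal T_{\sf sc}$.

**Step 4: part (b).** In each instance choose $\sigma=\theta/k^2\le L/2$ and $\Delta=\sigma R^2/2$. Strong convexity gives $\|x^*\|\le R$, so the instance is admissible. Now (5.3) yields $\varepsilon\ge\theta R^2/(32\mathrm e^4k^2)$, that is, $k=\Omega(R\sqrt{\theta/\varepsilon})$. The tree gives $T=\Omega(nR\sqrt{\Lambda/\varepsilon})$ and the path gives $T_{\sf iter}=\Omega(R\sqrt{L/\varepsilon})$. Together with Step 1, these give the three terms of $\mathcal T_{\sf c}$. ∎

# Appendix

## A Proof of Lemma 5.4

Let the $H_i$ be $N\times N$, and put $T=bt$ and $M=4N(T+1)$. Identify $\mathbb R^{NM}$ with the $N\times M$ matrices. Then $H_i\otimes I_M$ acts as $X\mapsto H_iX$, and $c\otimes e_1$ is $ce_1^\top$. Draw $U$ from the Haar measure. By averaging, it suffices to prove the probability bound for a deterministic algorithm and this random $U$.

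**Sampling $U$ gradually.** We maintain a subspace $V$ on which $U$ has been exposed. Conditional on the exposed data, $U$ is uniform among the orthogonal maps extending $U|_V$. We use two operations, each applied to a vector determined by the exposed data.

- *Forward$(X)$* exposes $U(X)$ and adds $X$ to $V$.
- *Backward$(x)$* exposes $U^\top x$ and adds it to $V$.

Both preserve conditional uniformity. Indeed, a Haar map conditioned on the image or preimage of one fixed vector is uniform among the maps with that value.

In Backward$(x)$, write $x=x'+x''$ with $x'\in U(V)$ and $x''\perp U(V)$. Then $U^\top x=U^\top x'+\|x''\|\omega$, where $U^\top x'\in V$ is known and $\omega$ is uniform on the unit sphere of $V^\perp$.

Draw independent standard Gaussian $N\times M$ matrices $G_1,\dots,G_{T+1}$. In the $j$-th Backward operation, generate $\omega$ by normalizing the projection of $G_j$ onto $V^\perp$. This has the correct conditional law, and the new subspace lies in $V+\operatorname{span}\{G_j\}$.

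We simulate the algorithm as follows.

1. Apply Forward to $ce_1^\top$.
2. In each iteration, apply Backward to all $b$ query points. Then apply Forward to $H_i(U^\top x)$ for each query $(i,x)$. The exposed data now determine all values and gradients of this iteration.
3. Apply Backward to the output $x^{\sf out}$, and complete $U$ uniformly.

This produces the correct joint law of $U$ and $x^{\sf out}$.

**Where the output lies.** Let $W\subseteq\mathbb R^M$ be the span of all rows of $G_1,\dots,G_{T+1}$. Let $\mathcal Y$ be the space of matrices whose rows lie in $W$. It contains every $G_j$ and is invariant under left multiplication by every $H_i$.

Let $I_s$ be the set of indices queried in iteration $s$. By induction, after iteration $s$,
$$V\subseteq\{xe_1^\top:x\in\mathcal K_s\}+\mathcal Y.$$
Hence $U^\top x^{\sf out}=xe_1^\top+Y$ for some $x\in\mathcal K_t$ and $Y\in\mathcal Y$.

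**The error.** Let $\Pi$ project onto $W^\perp$, so that $Y\Pi=0$. With $x^*=H^{-1}c$, the error of the output is
$$\tfrac12\big\|H^{1/2}\big((x-x^*)e_1^\top+Y\big)\big\|_F^2\ge\tfrac12\big\|H^{1/2}(x-x^*)e_1^\top\Pi\big\|_F^2\ge\eta\,\|\Pi e_1\|^2.$$
The law of $W$ is rotation invariant and $\dim W\le M/4$, so $\mathbb E[1-\|\Pi e_1\|^2]\le1/4$. By Markov's inequality, $\|\Pi e_1\|^2\ge1/2$ with probability at least $1/2$. ∎

## B Lower Bound in Polynomial Dimension

**Theorem B.1.** *There is an absolute constant $C$ with the following property. Let $\ell_1=\ell_2=L$, $\kappa=L/\sigma\ge C\sqrt n$, $d\ge C\kappa^5$ and $\varepsilon\le\Delta/\kappa^2$. Suppose a randomized algorithm makes $T$ queries and has error at most $\varepsilon$ with probability at least $2/3$ on every quadratic instance of the strongly convex case in dimension $d$. Then $T=\Omega(n^{3/4}\sqrt\kappa)$.*

A *GOE matrix* $W$ is symmetric, with independent entries $N(0,1/d)$ above the diagonal and $N(0,2/d)$ on it. We use two standard facts.

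- **(G1)** [6] For $x>0$, $\Pr[\|W\|>2+x]\le2\exp(-dx^2/4)$.
- **(G2)** [7] For a fixed unit vector $v$, there is a random orthonormal basis $q_1=v,q_2,\dots,q_d$ in which $W$ is tridiagonal. Its diagonal entries have law $N(0,2/d)$, and its $j$-th off-diagonal entry has law $\chi_{d-j}/\sqrt d$.

Put $\zeta=(28\sqrt n/\kappa)^{1/2}$, which is small when $C$ is large, and $\gamma=(1+\zeta)+(1+\zeta)^{-1}$. Independently draw GOE matrices $W_1,\dots,W_n$, a uniform unit vector $u$, and $z\sim N(0,I/d)$. Define
$$H_i=\gamma I-uu^\top-\sqrt n\,W_i,\qquad c=\zeta u+z,\qquad f_i(x)=\tfrac12x^\top H_ix-\langle c,x\rangle.$$
The average Hessian is $H=\gamma I-uu^\top-W$, where $W=n^{-1/2}\sum_iW_i$ is again GOE.

By translating and rescaling, we may assume $x_0=0$, $L=7\sqrt n$, $\sigma=\zeta^2/4$ and $\Delta=1/\zeta$. Then $\varepsilon\le\zeta^2/128$. Our goal is $T=\Omega(n/\zeta)$, so assume $T\le n/\zeta$.

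**Lemma B.2.** *With probability at least $0.9$, the instance is admissible and its minimizer satisfies $\langle u,x^*\rangle\ge3/4$ and $\|x^*\|=O(\zeta^{-1/2})$.*

*Proof.* By (G1), with probability at least $0.99$ we have $\|W\|\le2+\zeta^2/16$ and $\|W_i\|\le3$ for all $i$. Then $\|H_i\|\le7\sqrt n$. Moreover, for $\mu\in\{1+\zeta/2,1+\zeta\}$, the matrix $Q_\mu=((\mu+\mu^{-1})I-W)^{-1}$ is positive definite with norm at most $16/\zeta^2$.

Let $v$ be a unit vector independent of $W$. In the basis of (G2), put $y=\sum_{j=1}^k\mu^{-j}q_j$ with $k=\lfloor\sqrt d\rfloor$. If the diagonal and off-diagonal entries were exactly $0$ and $1$, the residual $((\mu+\mu^{-1})I-W)y-v$ would have norm at most $2\mu^{-k}$. Each entry in the first $k$ columns differs from this ideal value by at most $3/d$ in mean square. So the expected norm of the residual is at most
$$2\mu^{-k}+O(d^{-1/2})\sum_{j\ge1}\mu^{-j}=O\big(1/(\zeta\sqrt d)\big).$$
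Since $d\ge C\zeta^{-10}$, the residual has norm at most $\zeta^4/16$ with probability at least $0.99$. Then $\|Q_\mu v-y\|\le\zeta^2$, and so
$$|v^\top Q_\mu v-\mu^{-1}|\le\zeta^2,\qquad\|Q_\mu v\|\le2\zeta^{-1/2}.\tag{B.1}$$

First take $v=u$ and $\mu=1+\zeta/2$. Then $u^\top Q_\mu u<1$, so $uu^\top\preceq Q_\mu^{-1}$. Hence $H\succeq(\gamma-\mu-\mu^{-1})I\succeq\frac{\zeta^2}4I$.

Next let $Q=Q_{1+\zeta}$, and apply (B.1) to $u$ and to $z/\|z\|$. Given $W$ and $u$, the number $u^\top Qz$ is a centered Gaussian of variance $\|Qu\|^2/d$. So, except with probability $0.02$, we also have $|u^\top Qz|\le\zeta^2$ and $\|z\|\le2$. The equation $Hx^*=c$ reads
$$x^*=Qz+(\zeta+\langle u,x^*\rangle)Qu.$$
Since $u^\top Qu=1-\zeta+O(\zeta^2)$, it gives
$$\langle u,x^*\rangle=\frac{\zeta u^\top Qu+u^\top Qz}{1-u^\top Qu}=1+O(\zeta),\qquad\|x^*\|=O(\zeta^{-1/2}).$$
The initial error is $\frac12\langle c,x^*\rangle=O(\zeta^{-1/2})\le\Delta$. The failure probabilities add up to less than $0.1$. ∎

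Let $(i_t,x_t)$ be the $t$-th query and let $x_{T+1}$ be the output. Let $\varphi_t$ be the squared length of the projection of $u$ onto $\operatorname{span}\{x_1,\dots,x_t\}$, with $\varphi_t=0$ for $t\le0$. Put $\Phi_t=\mathbb E[\varphi_t]$.

**Lemma B.3.** *For $1\le t\le T+1$, we have $\Phi_t\le6\zeta^2(t+n)/n$.*

*Proof.* Fix the algorithm's randomness and give it $c$ for free. A query $(i,x)$ then amounts to observing $M_ix$, where $M_i=W_i+n^{-1/2}uu^\top$. Let $\mathbb P^t$ be the joint law of $u$, $c$ and the first $t$ observations. Let $\mathbb P_0^t$ be the same law when $c=z$ and $M_i=W_i$, so that $u$ is independent of everything observed.

*Upper bound on the divergence.* Let $\Pi_t$ project onto the orthogonal complement of the earlier queries *to component $i_t$*. Let $v_t=\Pi_tx_t/\|\Pi_tx_t\|$. If $\Pi_tx_t=0$, the query reveals nothing and we set $v_t=0$.

Since $M_{i_t}$ is symmetric, the only new information is $\Pi_tM_{i_t}v_t$. Given $u$ and the past, the block $\Pi_tW_{i_t}\Pi_t$ still has its unconditioned Gaussian law. This follows by induction from rotation invariance and the independence of GOE entries, as in [19]. So the new observation is Gaussian with covariance $(\Pi_t+v_tv_t^\top)/d$. Its mean is $n^{-1/2}\langle u,v_t\rangle\Pi_tu$ under $\mathbb P^t$ and zero under $\mathbb P_0^t$. The chain rule, including the contribution $d\zeta^2/2$ of $c$, gives
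$$\mathrm{KL}(\mathbb P^t\,\|\,\mathbb P_0^t)\le\frac d2\Big(\zeta^2+\frac1n\,\mathbb E\sum_{s\le t}\langle u,v_s\rangle^2\Big).$$

For each queried index $i$, the nonzero $v_s$ with $i_s=i$ are orthonormal. They contribute at most $\varphi_{t_i}$ to the sum, where $t_i\le t$ is the last time $i$ was queried. The times $t_i$ are distinct and $\varphi$ is nondecreasing. Therefore
$$\sum_{s\le t}\langle u,v_s\rangle^2\le\sum_{j=0}^{n-1}\varphi_{t-j}.$$

*Lower bound on the divergence.* Under $\mathbb P_0^t$, the span of $x_1,\dots,x_{t+1}$ is independent of $u$ and has dimension at most $T+1$. Write a standard Gaussian vector as its length times $u$, and apply Jensen's inequality to the squared length. For $\alpha\in(0,1)$ this gives
$$\mathbb E_0\exp(\alpha d\varphi_{t+1}/2)\le(1-\alpha)^{-(T+1)/2}.$$
The Donsker–Varadhan inequality then yields
$$\frac{\alpha d}2\Phi_{t+1}\le\mathrm{KL}(\mathbb P^t\,\|\,\mathbb P_0^t)+\frac{T+1}2\log\frac1{1-\alpha}.$$

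*The recursion.* Take $\alpha=1-\zeta^2$. We have $\Phi_{t+1}\le1$, and our bounds on $T$ and $d$ give $\frac{T+1}d\log\zeta^{-2}\le\zeta^2$. Hence
$$\Phi_{t+1}\le3\zeta^2+\frac1n\sum_{j=0}^{n-1}\Phi_{t-j}.$$
The claimed bound holds for $-n\le t\le0$. It follows for larger $t$ by induction, because the average of $t,t-1,\dots,t-n+1$ is $t+1-\frac{n+1}2$. ∎

*Proof of Theorem B.1.* With probability at least $0.9\cdot\frac23$, the event of Lemma B.2 holds and the algorithm succeeds. Then $\|x_{T+1}-x^*\|^2\le2\varepsilon/\sigma\le1/16$, so
$$\varphi_{T+1}\ge\frac{\langle u,x_{T+1}\rangle^2}{\|x_{T+1}\|^2}=\Omega(\zeta).$$
Lemma B.3 now gives $6\zeta^2(T/n+2)=\Omega(\zeta)$. For small enough $\zeta$, this means $T=\Omega(n/\zeta)=\Omega(n^{3/4}\sqrt\kappa)$. ∎
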